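# How Many Refreshes Does Retention Need? Tight Bounds for Deterministic Control of Smooth Convex Losses

Claude

*Autonomous unpublished manuscript*

## Abstract

How little can a model forget if its protected loss is evaluated only $n$ times during adaptation? For a $\beta$-smooth loss and $T$ proposed updates of norm at most $\ell/T$, Dynamic Functional Risk Control (DFRC) with exact gradients guarantees forgetting $O(\beta\ell^2/n)$. We determine how far this can be improved for convex losses by deterministic controllers that query exact values and gradients at times and points of their choice. Suppose the controller leaves untouched every direction on which the protected loss does not depend. For $2\le n\le T$ and dimension at least $5n$, the optimal worst-case forgetting is then $\Theta(\beta\ell^2\log^2 n/n^2)$. The lower bound holds for quadratic losses, even when all proposals are announced in advance. If the controller may deviate by $\lambda\le\ell/100$ in those directions, $\log n$ is replaced by $\log\min\{n,\ell/\lambda\}$, again with matching bounds. At a fixed average refresh rate, the linear growth of forgetting with run length can therefore be reduced to a squared logarithm, and no further.

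## 1 Introduction

A common way to protect an old capability during fine-tuning is to correct each optimizer update with the gradient of a reference loss. That gradient is expensive, so it is cached and refreshed only occasionally. *What Makes an Update Harmful?* (Anonymous, 2026) studies such a controller, DFRC, which refreshes every $K$ steps. With exact gradients, zero tolerance and $T$ proposals of norm at most $\bar u$, its Theorem 7 bounds forgetting by
$$
O\big(\beta(K\bar u)^2\cdot T/K\big).\tag{1}
$$
Each refresh interval contributes $\beta(K\bar u)^2$, and the contributions add up over the run. More reference data does not reduce this term. The same paper tries a drift-triggered schedule and reports that it fires at every step. We ask how much of the accumulation is forced by the refresh budget itself.

For convex losses there is a natural guess. Accelerated methods reduce an excess loss to $O(\beta\ell^2/n^2)$ with $n$ gradients when started at distance $\ell$. Substituting $\ell=T\bar u$ and $n=T/K$ suggests forgetting $O(\beta(K\bar u)^2)$, however long the run. The guess is wrong. A controller must keep the loss low along an entire trajectory, and the trajectory's different time scales compete for the same refreshes.

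Our contributions concern deterministic controllers with exact first-order access to smooth convex losses.

- **A lower bound.** In dimension at least $5n$, every controller that passes on the harmless component of each proposal forgets $\Omega(\beta\ell^2\log^2n/n^2)$ on some quadratic loss (Section 3.2).
- **A matching controller.** It spends its budget in bursts and replaces the factor $T/K$ in (1) by $\log^2(T/K)$. No correction increases the distance to any model that has not forgotten (Section 4).
- **The trade-off with plasticity.** Both bounds extend, and still match, when the harmless component may be off by up to $\lambda\le\ell/100$ (Theorem 1).

## 2 Related Work

GEM constrains updates with gradients on stored examples (Lopez-Paz & Ranzato, 2017), and DFRC applies cached constraints to the optimizer's proposal. Ma et al. (2026) prove a bound of the form (1) and show that it is tight for cached projection. That leaves open what other controllers can do. Corrections that do not increase the distance to any feasible point are standard in online learning (Garber & Kretzu, 2022; Hutchinson & Alizadeh, 2025).

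Classical oracle lower bounds concern one minimization problem (Nemirovski & Yudin, 1983; Nesterov, 2004), as do the recent bounds of Dereziński et al. (2026) for linear systems. The closest tracking result is by Madden et al. (2020). They find the optimal error for following the minimizer of a changing strongly convex function, and attain it by pausing while an accelerated method runs. Here the loss is fixed, need not be strongly convex, and pausing is limited.

Our lower bound builds on the classical resisting oracle and chain quadratic. It also uses an energy identity for the Kaczmarz recursion (Kwapień & Mycielski, 2001) and the trace-norm bound for prefix sums known from private counting (Henzinger et al., 2023). Our controller combines the accelerated level method of Lan (2015) with a dyadic decomposition of time, as in Dwork et al. (2010). What is new is an oracle that turns $n$ refreshes into a factorization of the prefix-sum matrix, and a cost analysis that matches the resulting bound.

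## 3 Understanding the Cost of Staleness

This section states the optimal rate and explains the lower bound. All proofs are in Appendix A.

**Problem setup.** The protected loss $\mathcal L:\mathbb R^p\to\mathbb R$ is convex with $\beta$-Lipschitz gradient. It may be the empirical loss on a fixed reference set; we do not study sampling error. At step $t=0,\dots,T-1$ the optimizer makes a *proposal* $\Delta_t$ with $\|\Delta_t\|\le\bar u$, which may depend on the past. The controller then chooses an *executed update* $U_t$, and $\theta_{t+1}=\theta_t+U_t$. We write $\ell=T\bar u$. The *forgetting* of a run is
$$
\max_{t\le T}\ \mathcal L(\theta_t)-\mathcal L(\theta_0).
$$
A *refresh* returns $\mathcal L(x)$ and $\nabla\mathcal L(x)$ at a chosen point $x$. The controller knows $\beta,\bar u,T$ and may make $n$ refreshes in total, at any times.

Freezing the model prevents all forgetting, so some plasticity must be required. Let
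$$
\mathcal N=\{v:\ \mathcal L(x+sv)=\mathcal L(x)\text{ for all }x\in\mathbb R^p,\ s\in\mathbb R\}
$$
be the subspace of harmless directions, and let $\Pi$ denote Euclidean projection. A controller has *lag at most* $\lambda$ if, for every loss, every proposal sequence and every $t$,
$$
\Big\|\Pi_{\mathcal N}\sum_{i<t}(\Delta_i-U_i)\Big\|\le\lambda .\tag{2}
$$
Gradients are orthogonal to $\mathcal N$. Hence DFRC has zero lag, as does every controller whose corrections are linear combinations of observed gradients.

Let $F^\star(n,\lambda)$ be the infimum of worst-case forgetting over deterministic controllers with $n$ refreshes and lag at most $\lambda$.

**Theorem 1 (Optimal forgetting).** *There are absolute constants $c_1,c_2>0$ such that, for $2\le n\le T$, $p\ge5n$ and $0\le\lambda\le\ell/100$,*
$$
c_1\frac{\beta\ell^2}{n^2}\log^2\mu\ \le\ F^\star(n,\lambda)\ \le\ c_2\frac{\beta\ell^2}{n^2}\log^2\mu,\qquad \mu=\min\{n,\ell/\lambda\},\tag{3}
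$$
*where $\ell/0=\infty$. The upper bound holds in every dimension.*

### 3.1 The Linear Bound

Bound (1) needs neither convexity nor loss values, whereas Theorem 1 uses both.

**Q1: Can the linear bound be improved with no further assumptions?**

For deterministic controllers it cannot, by the classical fooling-function argument of numerical integration.

**Proposition 2 (Nonconvex losses, gradients only).** *Suppose a deterministic controller observes at most $n$ gradients and no loss values, and has zero lag. Then it forgets at least $\beta\ell^2/(4n+4)$ for some proposal sequence and some $\beta$-smooth, possibly nonconvex, loss.*

**Remark 1.** Convexity does not help DFRC itself, as a variant of the example of Ma et al. (2026) shows. Take $\mathcal L(\theta)=\beta\|\theta\|^2/2$ on $\mathbb R^2$, $\theta_0=0$ and $T=nK$. In each refresh interval, repeat one proposal of norm $\bar u$ orthogonal to the cached gradient. DFRC never intervenes, and $\mathcal L(\theta_T)=\beta\ell^2/(2n)$.

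### 3.2 The Impact of Many Time Scales

**Q2: For convex losses, can forgetting stay bounded at a fixed refresh rate?**

The next theorem rules this out, whatever the refresh schedule.

**Theorem 3 (Lower bound).** *Let $1\le r\le n\le T$ be integers and let $p\ge5n$. There is a fixed proposal sequence with the following property. For every deterministic controller with $n$ refreshes and lag at most $\ell/(100r)$, some convex $\beta$-smooth quadratic with $\mathcal L(\theta_0)=\min\mathcal L=0$ satisfies*
$$
\frac1r\sum_{s=1}^r\mathcal L\big(\theta_{s\lfloor T/r\rfloor}\big)\ \ge\ \frac{\beta\ell^2}{n^2}\cdot\frac{\ln^2(2r+1)}{12288\,\pi^2}.\tag{4}
$$

**Remark 2.** The proof cuts the run into $r$ blocks. The uncorrected states at the block ends are prefix sums of the block displacements. The $k$-th singular value of the prefix-sum matrix has order $r/k$, so each of about $\log r$ time scales contributes equally to its trace norm.

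We construct the loss so that each refresh gives the controller at most one unit vector in $\mathbb R^r$. A part of the prefix-sum matrix that carries half of its trace norm must then approximately factor through these vectors and $r$ others. The second factor consists of the least-squares residuals of the controller's states, which therefore cannot all be small.

Taking $r=n=T/K$ answers Q2. At zero lag and in high dimension, worst-case forgetting grows at least as $\beta(K\bar u)^2\log^2(T/K)$, even on average over evenly spaced checkpoints.

## 4 Dyadic Risk Control

We now give a controller that attains (3). It handles any number of convex $\beta$-smooth losses $\mathcal L_1,\dots,\mathcal L_m$, with one refresh evaluating all of them at one point. In that case $\mathcal N$ denotes their common harmless subspace. Define
$$
f(x)=\max_j\{\mathcal L_j(x)-\mathcal L_j(\theta_0)\},\qquad
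f_y(x)=\max_j\{\mathcal L_j(y)-\mathcal L_j(\theta_0)+\langle\nabla\mathcal L_j(y),x-y\rangle\}.
$$
The model $f_y$ is convex, is known after refreshes at $\theta_0$ and $y$, and satisfies
$$
f_y(x)\le f(x)\le f_y(x)+\tfrac\beta2\|x-y\|^2.\tag{5}
$$
Projection onto $\{f_y\le a\}$ is a quadratic program with $m$ linear constraints, of the kind DFRC already solves.

### 4.1 Restoring a Tolerance

Fix a gap $c>0$. The routine $\mathrm{Restore}(x,a)$ is Lan's accelerated level iteration with the following stopping rule. Set $x_0=v_0=x$ and $S_0=0$. For $k=1,2,\dots$, with $\gamma_k=2/(k+1)$, compute
$$
\begin{aligned}
y_k&=(1-\gamma_k)x_{k-1}+\gamma_kv_{k-1}, & v_k&=\Pi_{\{f_{y_k}\le a\}}(v_{k-1}),\\
x_k&=(1-\gamma_k)x_{k-1}+\gamma_kv_k, & S_k&=S_{k-1}+\|v_k-v_{k-1}\|^2 .
\end{aligned}
$$
Return $x_k$ at the first $k$ with $2\beta S_k\le ck(k+1)$. Each iteration uses one refresh. The standard analysis of this iteration gives the following estimate.

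**Lemma 4 (Cost of restoration).** *If $\{f\le a\}$ is nonempty, $\mathrm{Restore}(x,a)$ stops after a finite number $k$ of refreshes. Its output $x'$ satisfies $f(x')\le a+c$ and*
$$
\|x'-z\|^2+\frac{c\,(k-1)^2}{4\beta}\le\|x-z\|^2\qquad\text{whenever }f(z)\le a.\tag{6}
$$

### 4.2 The Refresh Schedule

Split the run into $M=2^J\le T$ consecutive nonempty blocks of at most $\lceil T/M\rceil$ steps, and put $h=\lceil T/M\rceil\bar u\le2\ell/M$. For a dyadic interval $I$ of blocks, the procedure below takes a state with $f\le a$, processes the proposals in $I$, and returns a state with $f\le a+c$.

**Algorithm 1.** $\mathrm{Run}(I,x,a)$

1. If $I$ is a single block, refresh at $x$. Starting from $\theta=x$, handle each proposal by $\theta\leftarrow\Pi_{\{f_x\le a\}}(\theta+\Delta_t)$. Return $\theta$.
2. Otherwise let $I'$ and $I''$ be the first and second halves of $I$. Compute $x'=\mathrm{Run}(I',x,a)$ and then $x''=\mathrm{Run}(I'',x',a+c)$. Return $\mathrm{Restore}(x'',a)$.

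The controller calls $\mathrm{Run}$ on all $M$ blocks with $x=\theta_0$ and $a=0$. Restorations that follow a block are folded into the last executed update of that block, so the procedure is online. If blocks are numbered from zero, the tolerance in block $s$ is $c$ times the number of ones in the binary expansion of $s$.

The *delayed variant* makes one initial refresh at $\theta_0$ and changes only step 1. It holds the model at $x$ until the last proposal of the block arrives, and returns $\mathrm{Restore}(x+\sum_t\Delta_t,\,a)$, where the sum runs over the block.

### 4.3 Trajectory-Level Guarantee

**Theorem 5 (Upper bound).** *Let the protected losses be convex and $\beta$-smooth.*

*(i) With $c=(J+1)\beta h^2$, Algorithm 1 uses fewer than $4M$ refreshes, and exactly one if $M=1$. It has zero lag, and at every step*
$$
f(\theta_t)\le\beta h^2(J+1)^2,\qquad \|\theta_{t+1}-z\|\le\|\theta_t+\Delta_t-z\|\quad\text{whenever }f(z)\le0.\tag{7}
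$$

*(ii) If $M\le n/4$ and $c=16(J+1)\beta(Mh/n)^2$, the delayed variant uses at most $n$ refreshes, has lag at most $2\ell/M$, and keeps $f(\theta_t)\le64(J+1)^2\beta\ell^2/n^2$.*

**Remark 3.** Bounding each restoration separately would give a cubed logarithm. The sharp exponent comes from applying (6) with $z$ equal to the state at the start of the interval. An expensive restoration shortens the net displacement of its interval, which leaves less to undo at longer time scales.

**Remark 4.** The second inequality in (7) gives more plasticity than zero lag requires. A proposal that leads to a model without forgetting is executed unchanged. Squaring and summing also gives, whenever $f(z)\le0$,
$$
\sum_t\langle\Delta_t,z-\theta_t\rangle\le\tfrac12\|z-\theta_0\|^2+\tfrac12\sum_t\|\Delta_t\|^2 .
$$
Constant-step gradient descent on a convex new task thus keeps its usual regret bound (Zinkevich, 2003) against all such $z$.

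## 5 Conclusion

For deterministic zero-lag control of smooth convex losses in high dimension, the factor $T/K$ in DFRC's guarantee can be replaced by $\log^2(T/K)$, and by nothing of smaller order. Removing the logarithms requires a lag comparable to the length of the whole run.

The results have several limits. We do not prove the lower bound for randomized controllers, and we have not optimized its constant. The matching controller needs $\beta$, refreshes in bursts, and queries points off the trajectory. The optimal rate for nonconvex losses with access to loss values remains open, and we make no empirical claim about language models.

## References

Anonymous. What makes an update harmful? Functional risk in model adaptation. Submission to ICLR 2027, 2026.

M. Dereziński, E. N. Epperly, and R. A. Meyer. The matrix-vector complexity of $Ax=b$. arXiv:2602.04842, 2026.

C. Dwork, M. Naor, T. Pitassi, and G. N. Rothblum. Differential privacy under continual observation. In *STOC*, 2010.

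D. Garber and B. Kretzu. New projection-free algorithms for online convex optimization with adaptive regret guarantees. In *COLT*, 2022.

M. Henzinger, J. Upadhyay, and S. Upadhyay. Almost tight error bounds on differentially private continual counting. In *SODA*, 2023.

S. Hutchinson and M. Alizadeh. Constrained online convex optimization with Polyak feasibility steps. In *ICML*, 2025.

S. Kwapień and J. Mycielski. On the Kaczmarz algorithm of approximation in infinite-dimensional spaces. *Studia Mathematica*, 148, 2001.

G. Lan. Bundle-level type methods uniformly optimal for smooth and nonsmooth convex optimization. *Mathematical Programming*, 149, 2015.

D. Lopez-Paz and M. Ranzato. Gradient episodic memory for continual learning. In *NeurIPS*, 2017.

Q. Ma, D. Wang, J. Liu, and I. King. Why constrained updates still forget: A functional-path analysis of continual SFT. arXiv:2610.30191, 2026.

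L. Madden, S. Becker, and E. Dall'Anese. Bounds for the tracking error of first-order online optimization methods. arXiv:2003.02400, 2020.

A. Nemirovski and D. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

Y. Nesterov. *Introductory Lectures on Convex Optimization*. Kluwer, 2004.

M. Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. In *ICML*, 2003.

## A Proofs

Throughout, we translate coordinates so that $\theta_0=0$.

### A.1 The linear bound

*Proof of Proposition 2.* Propose $\bar ue$ at every step, for a unit vector $e$, and run the controller on the zero loss. Zero lag forces $\theta_T=\ell e$. Let $S$ consist of $0$, $\ell$ and the numbers $\langle e,x\rangle$ for all queried points $x$. Define $\psi(0)=0$, with $\psi'(s)=\beta\operatorname{dist}(s,S)$ on $[0,\ell]$ and $\psi'=0$ elsewhere.

The loss $\psi(\langle e,x\rangle)$ is $\beta$-smooth and has zero gradient at every query, so it produces the same run. The set $S$ cuts $[0,\ell]$ into at most $n+1$ intervals, of lengths $l_i$. Hence $\psi(\ell)=\frac\beta4\sum_il_i^2\ge\beta\ell^2/(4n+4)$. $\square$

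### A.2 Prefix sums

Let $Y$ be the $r\times r$ lower-triangular matrix of ones, and let $W=(Y^\top Y)^{1/2}$. The following computation is standard.

**Lemma 6.** *We have $\operatorname{tr}W\ge\frac r\pi\ln(2r+1)$, and $W_{ss}\le\frac2r\operatorname{tr}W$ for every $s$.*

*Proof.* The matrix $(Y^\top Y)^{-1}$ is tridiagonal, with diagonal $(1,2,\dots,2)$ and off-diagonal entries $-1$. For $k=1,\dots,r$, put $\phi_k=(2k-1)\pi/(2r+1)$. The vector $(\cos((s-\frac12)\phi_k))_{s=1}^r$ is an eigenvector with eigenvalue $4\sin^2(\phi_k/2)$ and squared norm $(2r+1)/4$. Therefore
$$
\operatorname{tr}W=\sum_k\frac1{2\sin(\phi_k/2)}\ge\frac{2r}\pi\sum_k\frac1{2k-1}\ge\frac r\pi\ln(2r+1).
$$
Every squared entry of a normalized eigenvector is at most $4/(2r+1)\le2/r$, which gives the second claim. $\square$

### A.3 The lower bound

*Proof of Theorem 3.*

**The proposals.** Put $q=n/r\ge1$ and
$$
\Gamma=2qI+\frac{4n}{\operatorname{tr}W}\,W .
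$$
Choose $D\in\mathbb R^{p\times r}$ with $D^\top D=\Gamma+2qI$. By Lemma 6, its columns have squared norm at most $12q$. Let
$$
K=\lfloor T/r\rfloor,\qquad h=K\bar u\ge\frac{\ell}{2r},\qquad\kappa=\frac h{\sqrt{12q}}.
$$
For $s=1,\dots,r$, block $s$ consists of $K$ copies of the proposal $\kappa De_s/K$, whose norm is at most $\bar u$. Any remaining proposals are zero. The proposals in the first $s$ blocks sum to $\kappa DY^\top e_s$. We call $\theta_{sK}$ the $s$-th *checkpoint*.

**The loss.** While the controller runs, we create orthonormal vectors $g_1,g_2,\ldots\in\mathbb R^p$. Each has a prescribed unit *label* $u_i=D^\top g_i\in\mathbb R^r$. Starting from the $p\times r$ matrix $B_0=0$, define
$$
w_i=g_i-B_{i-1}u_i,\qquad B_i=B_{i-1}+w_iu_i^\top,\qquad \mathcal L(x)=\frac\beta8\sum_i\langle w_i,x\rangle^2.\tag{8}
$$
We write $B$ for the latest $B_i$.

This loss is $\beta$-smooth for any sequence of unit labels. To see this, fix $x$ and let $b_i=B_i^\top x$. Then $b_i$ is obtained from $b_{i-1}$ by replacing its coordinate along $u_i$ with $\langle g_i,x\rangle$, so
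$$
\|b_i\|^2=\|b_{i-1}\|^2-\langle u_i,b_{i-1}\rangle^2+\langle g_i,x\rangle^2 .
$$
Summing gives $\sum_i\langle u_i,b_{i-1}\rangle^2\le\sum_i\langle g_i,x\rangle^2\le\|x\|^2$. Since $\langle w_i,x\rangle=\langle g_i,x\rangle-\langle u_i,b_{i-1}\rangle$, it follows that $\sum_i\langle w_i,x\rangle^2\le4\|x\|^2$. Thus $0\preceq\nabla^2\mathcal L\preceq\beta I$.

**The oracle.** We *record* each query and each checkpoint $x$ at the moment it is produced, by fixing a decomposition
$$
x=D\alpha(x)+g(x)+o(x).\tag{9}
$$
Here $g(x)$ lies in the span of the existing $g_i$, and $o(x)$ is orthogonal to these vectors and to the columns of $D$.

Let $P$ be the sum of $u_iu_i^\top$ over the labels created so far in response to queries. Let $\widetilde E$ be the span of the eigenvectors of $\widetilde P=\Gamma^{-1/2}P\Gamma^{-1/2}$ with eigenvalue at least $1/2$. Put
$$
E=\Gamma^{-1/2}\widetilde E,\qquad V=E^\perp .
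$$
Initially $V=\mathbb R^r$. Informally, $E$ contains the directions on which the controller has spent so many refreshes that the oracle concedes them.

On a query $x$, record it and compute
$$
\rho=\Pi_V\big(\alpha(x)-B^\top x\big).
$$
If $\rho\ne0$, create one vector with label $\rho/\|\rho\|$ and update $B$, $P$ and $V$. Answer with the value and gradient of the current sum in (8).

After the run, create one vector for each element of an orthonormal basis of the final $V$, using that element as its label. These last vectors do not change $P$ or $V$. In total at most $n+r\le2n$ vectors are created.

**Step 1: $V$ only shrinks, and $P\preceq\Gamma$.** A new label $u$ lies in $V$, so $\tilde u=\Gamma^{-1/2}u$ is orthogonal to $\widetilde E$. Also $\|\tilde u\|^2\le1/2$, because $\Gamma\succeq2I$. Adding $\tilde u\tilde u^\top$ to $\widetilde P$ therefore leaves its action on $\widetilde E$ unchanged, and keeps its eigenvalues on $\widetilde E^\perp$ at most $\frac12+\frac12$. Both claims follow by induction.

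The labels created after the run add $\Pi_V\preceq I$ to $\sum_iu_iu_i^\top$. So at every stage, counting the label about to be used,
$$
D^\top D-\sum_iu_iu_i^\top\succeq(2q-1)I\succeq qI.\tag{10}
$$

**Step 2: the vectors can be created.** Suppose $g_1,\dots,g_{i-1}$ exist and the next label is $u_i$. Let $\widehat D=D-\sum_{j<i}g_ju_j^\top$. Its columns are orthogonal to the existing $g_j$, and
$$
C:=\widehat D^\top\widehat D=D^\top\widehat D=D^\top D-\sum_{j<i}u_ju_j^\top .
$$
By (10), $C\succ u_iu_i^\top$, so $u_i^\top C^{-1}u_i<1$.

Choose a unit vector $\nu$ orthogonal to the columns of $D$, the existing $g_j$ and all recorded points. This imposes at most $r+(n+r-1)+(n+r)<5n\le p$ linear conditions. Set
$$
g_i=\widehat DC^{-1}u_i+\sqrt{1-u_i^\top C^{-1}u_i}\;\nu .
$$
Then $g_i$ is a unit vector, it is orthogonal to the earlier ones, and $D^\top g_i=u_i$.

For a recorded point $x$, (9) shows that every later $\nu$ is orthogonal to $o(x)$. By induction, so is every later $g_i$. Consequently
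$$
\langle g_i,x\rangle=\langle u_i,\alpha(x)\rangle\quad\text{if $g_i$ is created after $x$ is recorded.}\tag{11}
$$

**Step 3: the answers agree with the final loss.** Let $x$ be a query. By (8) and (11), every vector created after $x$ is recorded satisfies
$$
\langle w_i,x\rangle=\langle u_i,\ \alpha(x)-B_{i-1}^\top x\rangle .\tag{12}
$$
If $\rho\neq0$, the vector created in response to $x$ has $\langle w_i,x\rangle=\|\rho\|$, so it increases $B^\top x$ by $\rho$. Whether or not $\rho=0$, the vector $\alpha(x)-B^\top x$ is therefore orthogonal to $V$ when the answer is given.

By Step 1, all later labels lie in this $V$. By (12) and induction, every later $w_i$ is orthogonal to $x$ and leaves $B^\top x$ unchanged. Later terms of (8) thus affect neither the value nor the gradient at $x$. Since the controller is deterministic, the constructed run is its actual run on the final loss.

From here on, $B$, $P$, $E$ and $V$ have their final values.

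**Step 4: $V$ retains half of the trace.** Every $v\in E$ satisfies $v^\top\Gamma v\le2v^\top Pv$. Sum this over an orthonormal basis of $E$ and use $\operatorname{tr}P\le n$ to get
$$
\frac{4n}{\operatorname{tr}W}\operatorname{tr}(\Pi_EW)\le\operatorname{tr}(\Pi_E\Gamma)\le2n .
$$
With Lemma 6, this yields
$$
\operatorname{tr}(\Pi_VW)\ge\tfrac12\operatorname{tr}W\ge\frac r{2\pi}\ln(2r+1).\tag{13}
$$

**Step 5: small lag determines the checkpoint coefficients.** Write $\alpha_s=\alpha(\theta_{sK})$ and $\xi_s=\alpha_s-\kappa Y^\top e_s$. Every $w_i$ lies in the span of the $g_j$, so the orthogonal complement $\mathcal N_0$ of that span is contained in $\mathcal N$. By (9),
$$
\Pi_{\mathcal N_0}\big(\theta_{sK}-\kappa DY^\top e_s\big)=\Pi_{\mathcal N_0}D\xi_s+o(\theta_{sK}).
$$
The two terms on the right are orthogonal. By (10), the first has squared norm at least $q\|\xi_s\|^2$. The lag is at most $\ell/(100r)\le h/50$, so
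$$
\|\xi_s\|\le\frac{h}{50\sqrt q}=\frac{\sqrt{12}}{50}\,\kappa<0.07\kappa .\tag{14}
$$

**Step 6: the factorization.** The labels created after the run are orthonormal, so (8) gives $Bu_i=g_i$ for each of them. They span $V$, and their vectors were created after every checkpoint. By (11),
$$
\Pi_V\alpha_s=\Pi_VB^\top\theta_{sK}=\Pi_V\sum_iu_i\langle w_i,\theta_{sK}\rangle .
$$
Let $Q$ have all the labels as its columns, let $\Xi$ have columns $\xi_s$, and let $R_{is}=\langle w_i,\theta_{sK}\rangle$. The last display says that
$$
\Pi_V(\kappa Y^\top+\Xi)=\Pi_VQR .
$$
The matrix $\Psi=YW^{-1}$ is orthogonal, and $Y^\top\Psi=W$. Multiply on the right by $\Psi$, take traces, and apply Cauchy–Schwarz to obtain
$$
\|Q\|_F\|R\|_F\ \ge\ \kappa\operatorname{tr}(\Pi_VW)-\sqrt r\,\|\Xi\|_F\ \ge\ \kappa r\Big(\frac{\ln(2r+1)}{2\pi}-0.07\Big)\ \ge\ \frac{\kappa r\ln(2r+1)}{4\pi}.
$$
Here we used (13), (14) and $0.07<\ln3/(4\pi)$. Finally, $\|Q\|_F^2\le2n$ and $\kappa^2=h^2r/(12n)$, so
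$$
\frac1r\sum_s\mathcal L(\theta_{sK})=\frac{\beta\|R\|_F^2}{8r}\ge\frac{\beta\kappa^2r\ln^2(2r+1)}{256\pi^2n}=\frac{\beta(hr)^2\ln^2(2r+1)}{3072\pi^2n^2}.
$$
Since $hr\ge\ell/2$, this proves (4). $\square$

### A.4 Restoration

*Proof of Lemma 4.* Let $f(z)\le a$. By (5), $z$ belongs to every set onto which the routine projects. The projection inequality gives
$$
\|v_i-z\|^2\le\|x-z\|^2-S_i .\tag{15}
$$
In particular $S_i$ is bounded, so the routine stops at some index $k$.

We have $x_i-y_i=\gamma_i(v_i-v_{i-1})$ and $f_{y_i}(v_i)\le a$. By (5) and the convexity of $f_{y_i}$,
$$
f(x_i)-a\le(1-\gamma_i)\big(f(x_{i-1})-a\big)+\tfrac\beta2\gamma_i^2\|v_i-v_{i-1}\|^2 .
$$
Multiplying by $i(i+1)$ and summing gives $k(k+1)(f(x_k)-a)\le2\beta S_k$. The stopping rule then implies $f(x_k)\le a+c$.

The output is the convex combination $x_k=\sum_{i\le k}\frac{2i}{k(k+1)}v_i$. The routine did not stop before $k$, so $S_i\ge S_{i-1}\ge ci(i-1)/(2\beta)$ for $1\le i\le k$. By (15) and Jensen's inequality,
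$$
\|x-z\|^2-\|x_k-z\|^2\ge\frac c{2\beta}\sum_{i\le k}\frac{2i^2(i-1)}{k(k+1)}=\frac{c\,(3k+2)(k-1)}{12\beta}\ge\frac{c\,(k-1)^2}{4\beta}.\qquad\square
$$

### A.5 Trajectory-level guarantee

*Proof of Theorem 5(i).*

**Forgetting.** We show by induction on $I$ that if $f(x)\le a$, then $\mathrm{Run}(I,x,a)$ returns a point with $f\le a+c$.

In a single block, $x$ belongs to $\{f_x\le a\}$. Projections onto this set do not increase the distance to $x$, so all iterates stay within distance $h$ of $x$. By (5), they satisfy $f\le a+\beta h^2/2\le a+c$.

For a longer interval, the induction hypothesis gives $f(x')\le a+c$, which is what the second recursive call requires. The set $\{f\le a\}$ contains $x$, so Lemma 4 applies to the final restoration and completes the induction.

All tolerances lie in $[0,Jc]$. Hence every executed state satisfies $f\le(J+1)c=\beta h^2(J+1)^2$.

**Plasticity.** Every correction is a composition of projections and restorations with tolerances $a\ge0$. By (5) and (6), none increases the distance to a point $z$ with $f(z)\le0$. This proves the second inequality in (7).

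For $v\in\mathcal N$, we may take $z=sv$ for every real $s$. The difference of the two squared distances in (7) is affine in $s$ and never changes sign. Its slope must vanish, so $\langle\Delta_t-U_t,v\rangle=0$ and the lag is zero.

**Refreshes.** Let $|I|$ be the number of blocks in $I$, and let $\delta_I$ be the output of the call on $I$ minus its input. For $|I|\ge2$, let $k_I$ be the number of refreshes in its final restoration. Apply (6) with $z$ equal to the input of the call:
$$
\|\delta_I\|^2+\frac{c(k_I-1)^2}{4\beta}\le\|\delta_{I'}+\delta_{I''}\|^2\le2\|\delta_{I'}\|^2+2\|\delta_{I''}\|^2 .
$$
Dividing by $|I|=2|I'|=2|I''|$ gives
$$
\frac{\|\delta_I\|^2}{|I|}+\frac{c(k_I-1)^2}{4\beta|I|}\le\frac{\|\delta_{I'}\|^2}{|I'|}+\frac{\|\delta_{I''}\|^2}{|I''|}.
$$
These inequalities telescope over the dyadic tree. Single blocks have $\|\delta_I\|\le h$, so
$$
\sum_{|I|\ge2}\frac{(k_I-1)^2}{|I|}\le\frac{4\beta Mh^2}c .\tag{16}
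$$
Since $\sum_{|I|\ge2}|I|=MJ$, Cauchy–Schwarz yields
$$
\sum_{|I|\ge2}(k_I-1)\le2Mh\sqrt{\beta J/c}\le2M .
$$
There are $M-1$ such intervals, and each of the $M$ single blocks uses one refresh. The first refresh is at $\theta_0$ and supplies the values $\mathcal L_j(\theta_0)$. The total is less than $4M$, and equals one if $M=1$. $\square$

*Proof of Theorem 5(ii).* The induction on forgetting is the same, with Lemma 4 now covering single blocks. So $f(\theta_t)\le(J+1)c\le64(J+1)^2\beta\ell^2/n^2$, using $Mh\le2\ell$.

By the plasticity argument, restorations do not change the component in $\mathcal N$. The lag therefore vanishes at block ends and is at most $h\le2\ell/M$ between them.

For a single block whose restoration uses $k_I$ refreshes, (6) gives $\|\delta_I\|^2+c(k_I-1)^2/(4\beta)\le h^2$. Thus (16) holds with the sum extended to all $2M-1$ dyadic intervals, whose sizes add up to $M(J+1)$. Counting the initial refresh, the total is at most
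$$
2M+2Mh\sqrt{\beta(J+1)/c}=2M+n/2\le n.\qquad\square
$$

### A.6 The optimal rate

*Proof of Theorem 1.* For the lower bound, apply Theorem 3 with $r=\min\{n,\lfloor\ell/(100\lambda)\rfloor\}\ge1$. Then $\mu\le200r\le(2r+1)^5$, so $\ln(2r+1)\ge\frac15\ln\mu$.

For the upper bound, suppose first that $\ell/\lambda\ge n/16$. Since also $\ell/\lambda\ge100$, we have $\mu\ge\max\{n/16,\min\{n,100\}\}\ge\sqrt n$. Let $M$ be the largest power of two not exceeding $\max\{1,n/4\}$. Then $h\le16\ell/n$ and $J+1\le\log_2n\le2\log_2\mu$. Theorem 5(i) gives the claim with at most $n$ refreshes and zero lag.

Otherwise $\mu=\ell/\lambda\in[100,n/16)$. Choose a power of two $M\in[2\mu,4\mu)$, so that $M<n/4$. Theorem 5(ii) gives lag at most $2\ell/M\le\lambda$, and its forgetting bound gives the claim because $J+1\le\log_2(8\mu)\le2\log_2\mu$. $\square$
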